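# Online, Offline and Random Input Design for Data-Driven Control: Linear, Quadratic and Exponential Experiment Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy samples are needed to certify a controller for a linear plant. The state is measured exactly, and the input and the disturbance are bounded at each step. Suppose that an experimenter who knows the plant can, starting from rest, make the data informative for quadratic stabilization with $T$ samples. We give a deterministic, model-free online procedure that succeeds with $CT$ samples for every plant, stable or not, and every admissible disturbance. It requires that the noise bound be reduced by a factor $C'$ and that the samples be weighted in the certificate. Both factors are polynomial in the state and input dimensions and depend on nothing else. Under the same conditions, offline inputs need order $T^2$ samples in the worst case, and i.i.d. inputs need $e^{\Theta(T)}$. Without weights, the online guarantee holds up to logarithmic factors in $T$.

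## I. Introduction

*Input design* is the choice of the signal that drives a plant during an experiment. In data-driven control its purpose is to make the data *informative*, so that one controller works for all systems that explain them [2], [3]. For noise-free data, model-free online rules give the shortest possible identification experiments [4], [5].

For noisy data, Wang, Rapisarda, Lu and Liu [1] proposed an online design for a family of certificates given by linear matrix inequalities (LMIs). They proved that the certified performance does not decrease at any step at which an auxiliary semidefinite program is feasible. In their simulations the design needs far fewer samples than a random input, but they prove no bound on that number. This leads to the question studied here: *how many samples does an online design need, compared with an experimenter who already knows the plant, and how many more are needed offline or with random inputs?*

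The finite-sample guarantees for bounded noise in [6]–[9] involve plant-dependent constants or prior knowledge. The online method of [10] terminates in finite time by increasing the input amplitude. For stable plants with Gaussian noise, [11] uses periodic inputs over epochs of growing length and proves gains over white noise in identification.

The closest work is that of Peregudin and Dinh [12], who compare experiments with a plant-informed oracle under an energy bound on the noise. They show that the shortest offline experiments retain a fixed fraction of the oracle's noise tolerance when the spectrum is bounded and well separated near the unit circle. They also find the necessary duration for plants $A=I+hG$, using an input that knows $h$. We adopt their idea of an oracle benchmark. We use a samplewise noise bound, as in [1], and compare *lengths*, with no condition on the spectrum.

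Our contributions are as follows. Here $T_\star$ is a lower bound on the length of every experiment that starts from rest and guarantees informativity at a reference noise bound. The upper bounds hold when that noise bound is reduced by a factor polynomial in the dimensions.

1. In Section IV we identify a small set of sinusoids whose presence in a record makes it informative, once the samples are suitably weighted.
2. In Section V we show that an online procedure finds and applies these sinusoids within $O(T_\star)$ samples. The constant depends only on the dimensions.
3. We extend the comparison beyond stabilization. For $T\ge T_\star$, after $O(T)$ samples the record inherits every certificate of the type in [1] from every noise-free experiment of length $T$ from rest. This requires that the experiment end at rest or that the spectral radius be at most one. For $\mathcal H_\infty$ control neither condition is needed, at the price of a small loss in the certified level.
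4. In Section VI we show that an offline input succeeds with $O(T_\star^2)$ samples and an i.i.d. input with $e^{O(T_\star)}$. A family of four-state plants shows that all three orders are optimal.
5. For the unweighted certificate of [1], the online guarantee holds up to logarithmic factors in length and noise. No offline design of any fixed length has such a guarantee.

These results explain why online design can pay off: it locates a sharp resonance by successive refinement, whereas an offline input must dwell on every frequency. Our constants are very large, and the results concern scaling rather than practical tuning.

Section II recalls background material, Section III defines the benchmark, and Sections IV–VI contain the results.

### Notation

We write $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$ for an operator norm or the $\ell_2$ norm of a sequence. For $k(\zeta)=\sum_tk_t\zeta^t$, put $\|k\|_1=\sum_t|k_t|$, and let $\|k\|_\infty$ be the supremum of its norm on the unit circle. The set of $\ell$-th roots of unity is $\mathbb G_\ell$, and $b_1,\dots,b_m$ is the standard basis of $\mathbb R^m$.

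## II. Background material

### A. Data-consistent systems

The unknown plant is
$$x_{t+1}=Ax_t+Bu_t+e_t=\Theta_\star w_t+e_t,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $w_t=(x_t,u_t)\in\mathbb R^p$ and $p=n+m$. The state is measured exactly and is never reset. The initial state is arbitrary unless specified.

**Assumption 1.** For all $t$, $|u_t|\le1$ and $e_te_t^\top\preceq\epsilon^2\Omega$, where $\Omega\succ0$ and $0<\epsilon\le1$.

Given $N$ samples, let $\Sigma^{\rm ex}$ be the set of all $\Theta$ whose residuals $x_{t+1}-\Theta w_t$ obey this noise bound for all $t<N$. For a gain $K$, write $\bar K=\begin{bmatrix}I\\K\end{bmatrix}$. We call a set of systems *informative* (for quadratic stabilization) if there are $K$ and $P\succ0$ such that $(\Theta\bar K)^\top P\,\Theta\bar K\prec P$ for all its members $\Theta$.

### B. Weighted certificates

For weights $\pi_t\ge0$ with sum one, put $q_t=(x_{t+1},-w_t)$ and
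$$\Psi_\pi=\begin{bmatrix}\epsilon^2\Omega&0\\0&0\end{bmatrix}-\sum_t\pi_tq_tq_t^\top,\qquad G=\sum_t\pi_tw_tw_t^\top .$$
The set
$$\Sigma_\pi=\{\Theta:[I\ \ \Theta]\,\Psi_\pi\,[I\ \ \Theta]^\top\succeq0\}$$
contains $\Sigma^{\rm ex}$, and its informativity is decided by an LMI [3]. The certificates of [1] have the form
$$\mathcal F(\vartheta,\rho)-\alpha\,O\Psi_\pi O^\top\succeq0,\tag{1}$$
with uniform weights. Here $\mathcal F$ and $O$ describe the control problem, $\vartheta$ collects the decision variables, $\alpha\ge0$, and $\rho$ is the performance level. Choosing weights amounts to using one multiplier per sample, as in [13].

### C. Three standard results

*Kiefer–Wolfowitz theorem* [14]. If the $w_t$ span $\mathbb R^p$, any weights maximizing $\det G$ satisfy $w_tw_t^\top\preceq pG$ for all $t$. We call them *design weights*.

*S-lemma* [15]. Let $f,g$ be real quadratic forms, with $g$ positive somewhere. If $f<0$ at every nonzero point where $g\ge0$, then $f+\alpha g$ is negative definite for some $\alpha\ge0$.

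*Bounded real lemma* [15]. If $A_0$ is Schur and $\|C_0(\zeta I-A_0)^{-1}B_0\|_\infty<1$, some positive definite quadratic form $V$ satisfies $V(A_0x+B_0d)-V(x)+|C_0x|^2<|d|^2$ for all $(x,d)\ne0$.

## III. A benchmark for experiment length

### A. Set-up

Let $\mathcal R_T$ be the set of vectors $w_t$, $t<T$, on noise-free trajectories with $x_0=0$ and admissible inputs. For $c=(c_x,c_u)\in\mathbb R^p$, the output $y_t=c^\top w_t$ has the transfer function
$$h(\zeta)=c_u^\top+c_x^\top(\zeta I-A)^{-1}B=\sum_{t\ge0}h_t\zeta^{-t}.$$
Since a trajectory can be delayed, $\mathcal R_T$ is the set of possible values of $w_{T-1}$. It is therefore compact, convex and symmetric, with support function $r_T(c)=\sum_{t<T}|h_t|$.

**Definition 1.** The *oracle length* $T_\star$ is the least $T$ for which
$$\Sigma_T^\circ=\{\Theta:\ |\Omega^{-1/2}(\Theta-\Theta_\star)w|\le1\text{ for all }w\in\mathcal R_T\}$$
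is informative. If there is no such $T$, then $T_\star=\infty$.

A *reference record* is a noise-free record of length $T$ with $x_0=0$ and admissible inputs, evaluated at $\epsilon=1$ with any weights. Every member of $\Sigma_T^\circ$ is consistent with every such record.

Zero is an admissible disturbance. Hence, at $\epsilon=1$, no policy can guarantee informativity from rest with fewer than $T_\star$ samples. This holds even if the policy knows the plant and uses $\Sigma^{\rm ex}$.

**Problem 1.** Find a plant-independent input policy whose data are informative after $CT_\star$ samples for all $\epsilon\le\epsilon_0$, where $C$ and $\epsilon_0$ depend only on $n$ and $m$.

Let $D$ be the least power of two with $D\ge160n^2\ln(10n)$, so that $D\ge512$. Put
$$\kappa=20\sqrt{mnD},\qquad \epsilon_0=\frac1{25n^2D\kappa\sqrt p},\qquad C_{\rm on}=4\cdot10^6m^2n^2D^2 .$$
Thus $1/\epsilon_0=O(p^7)$ and $C_{\rm on}=O(p^9)$.

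Through Section V we fix a finite $T\ge T_\star$ and a gain $K$ that quadratically stabilizes $\Sigma^\circ_T$. We let $L$ be the power of two in $[DT,2DT)$. These objects are used only in the analysis. Our inputs and weights are invariant under changes of state coordinates, so in the proofs we take $\Omega=I$.

### B. Two key lemmas

The first lemma is a version for intervals of the Hankel-matrix argument in [16].

**Lemma 1.** Let $k$ have row-vector coefficients, with $\|k\|_1<\infty$. Suppose that $k_t=\varphi Z^{t-a}\Xi$ on an interval $\mathcal I$ of integers starting at $a$, where $Z$ is $n\times n$. Then $\sum_{t\in\mathcal I}|k_t|\le2n\|k\|_\infty$. The same holds with time reversed.

*Proof.* Let $a+2r\in\mathcal I$. The block matrix $H=(k_{a+i+j})_{0\le i,j\le r}$ has rank at most $n$. Up to the order of its columns it is a submatrix of the operator of convolution with $k$, so $\|H\|\le\|k\|_\infty$. For a suitable block-diagonal $Q$ whose blocks are unit columns,
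$$\sum_{i\le r}|k_{a+2i}|=\operatorname{tr}(HQ)\le n\|H\|.$$
Starting from $a+1$ gives the same bound for the remaining terms. ∎

The matrix $A_K=A+BK$ is Schur because $\Theta_\star\in\Sigma_T^\circ$. Put $\Phi(\zeta)=(\zeta I-A_K)^{-1}$ and
$$\mathcal S=\Big\{\bar K\sum_{t\ge0}A_K^td_t:\ |d_t|\le1\Big\},\qquad \nu(c)=\sum_{t\ge0}|c^\top\bar KA_K^t| .$$
The set $\mathcal S$ is what unit disturbances can reach in closed loop, and $\nu$ is its support function.

**Lemma 2.**

1. $\mathcal S\subseteq2n\,\mathcal R_T$. In particular, the input component of every point of $\mathcal S$ has norm at most $2n$.
2. If $v$ is a complex row vector with $vA=\lambda v$, then $|v|\le3|vB|$. In particular, $(A,B)$ is controllable.

*Proof.* We first show that
$$|c^\top\bar K\Phi(\zeta)|\le r_T(c)\qquad(|\zeta|\ge1).\tag{2}$$
By scaling, it suffices to bound the left side by one when $r_T(c)\le1$ and $c^\top\bar K\neq0$. In that case $\Theta_\star+ac^\top\in\Sigma^\circ_T$ whenever $|a|\le1$. The common Lyapunov function therefore satisfies $V(A_Kx+d)<V(x)$ whenever $x\ne0$ and $|d|\le|c^\top\bar Kx|$.

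By the S-lemma, the form
$$V(A_Kx+d)-V(x)+\alpha(|c^\top\bar Kx|^2-|d|^2)$$
is negative definite, and so is its Hermitian extension. At $x=\Phi(\zeta)d$ with $|\zeta|=1$, the terms in $V$ cancel. This proves (2) on the circle, and the maximum principle extends it outside. Lemma 1 now gives $\nu\le2nr_T$, which is statement 1.

Splitting into real and imaginary parts shows that (2) holds for complex $c$ with an extra factor $\sqrt2$. Hence $|vBK\Phi(\zeta)|\le\sqrt2|vB|$. If $|\lambda|<1$, then also $|v\Phi(\zeta)|\le\sqrt2|vB|/(1-|\lambda|)$. Now use the identity
$$v=(\zeta-\lambda)v\Phi(\zeta)-vBK\Phi(\zeta).$$
Take $\zeta=\lambda$ if $|\lambda|\ge1$, and otherwise a point of the unit circle nearest to $\lambda$. In both cases $|v|\le2\sqrt2|vB|$. ∎

## IV. Excitation by resonant sinusoids

### A. Eliminating the initial state

Fix $c\in\mathbb R^p$. For a complex input $u$ of length $\ell$, let $\mathcal T_\ell u$ be the noise-free output, projected onto the orthogonal complement of the free responses. Then
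$$\|\mathcal T_\ell u\|=\min_{x_0\in\mathbb C^n}\|(y_0,\dots,y_{\ell-1})\| .$$
Thus $\mathcal T_\ell$ measures the response that no initial state can cancel. Put $\Gamma_\ell=\Gamma_\ell(c)=\|\mathcal T_\ell\|$. Extending inputs by zero shows that $\Gamma_\ell$ is nondecreasing in $\ell$.

Let $f$ be a polynomial with $f(A)=0$. Then $k=fh$ is a polynomial, with coefficients $k_t=\sum_{i\ge t}f_ih_{i-t}$. Every noise-free trajectory satisfies
$$\sum_tf_ty_{i+t}=\sum_tk_tu_{i+t}.\tag{3}$$

For $|\mu|=1$, let $\phi_\mu=(\mu^t/\sqrt\ell)_{0\le t<\ell}$. If $\deg f\le\ell/2$ and $u=\phi_\mu b$ with $b\in\mathbb C^m$, the right side of (3) has modulus $|k(\mu)b|/\sqrt\ell$ for at least $\ell/2$ shifts $i$. Convolution with $f$ has norm $\|f\|_\infty$, so
$$|k(\mu)b|\le\sqrt2\,\|f\|_\infty\|\mathcal T_\ell(\phi_\mu b)\| .\tag{4}$$
By controllability, $c\ne0$ implies $h\ne0$. Taking $f$ to be the characteristic polynomial in (4) then gives $\Gamma_L(c)>0$.

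The characteristic polynomial is used in this way in [7], but it gives plant-dependent constants. We use longer and better-conditioned multiples of it. Polynomials of this kind are classical in Turán's power-sum method [17].

For $0<\delta\le1$, $R=e^\delta$ and an integer $s\ge1$, define
$$g_a(\zeta)=\begin{cases}(1-a/\zeta)\sum_{t=0}^{s-1}\big(a/(R^2\zeta)\big)^t,&|a|\le R,\\[2pt] 1-(\zeta/a)^s,&|a|>R.\end{cases}$$

**Lemma 3.** Let $g=\prod_{i=1}^ng_{a_i}$, and let $n_-$ be the number of $i$ with $|a_i|\le R$. Then $\zeta^{n_-s}g$ is a polynomial of degree at most $ns$ that is divisible by $\prod_i(\zeta-a_i)$. Moreover,
$$\|g_a\|_\infty\le R(1+R^{-s}),\qquad |g_a(\mu)|\ge\frac{1-R^{-s}}{1+3\delta/d}\quad\text{if }|\mu|=1,\ |\mu-a|\ge d>0 .$$

*Proof.* The first assertion and the case $|a|>R$ follow directly from the definition. For $|a|\le R$,
$$g_a(\zeta)=\frac{\zeta-a}{\zeta-a/R^2}\Big(1-\big(a/(R^2\zeta)\big)^s\Big).$$
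On the unit circle,
$$R^2|\zeta-a/R^2|^2-|\zeta-a|^2=(R^2-1)(1-|a|^2/R^2)\ge0,$$
which gives the upper bound. The lower bound follows from $|a-a/R^2|\le R-1/R\le3\delta$. ∎

The next lemma bounds peak values by $\Gamma_L$, including for unstable plants.

**Lemma 4.** Consider a noise-free trajectory on $\mathbb Z$ with $|u_t|\le1$ for all $t$ and $w_t=0$ for $t\le-T$. Then
$$|y_0|\le2nD\,\Gamma_L+\tfrac12\sup_{t\ge0}|y_t| .\tag{5}$$
The last term can be omitted if $A$ has spectral radius at most one. For every $A$,
$$\nu(c)\le8n^2D\,\Gamma_L(c).\tag{6}$$

*Proof.* Let $\lambda_i$ be the eigenvalues of $A$, with multiplicity. Apply Lemma 3 with
$$a_i=\lambda_i^T,\qquad \delta=1/(10n),\qquad s=\lceil30n\ln(10n)\rceil .$$
Then $R^{-s}\le(10n)^{-3}$ and $ns+1\le\min\{D/5,\,72n^3\}$.

Write $g=g^-g^+$, where $g^-$ contains the factors with $|a_i|\le R$. Both $\|g\|_\infty$ and $\|g^-\|_\infty$ are at most $1.2$. By Parseval's identity,
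$$\|g-g^-\|_1\le\|g^-\|_1\|g^+-1\|_1\le1.2\sqrt{ns+1}\cdot2nR^{-s}\le\tfrac12 .$$
The factor $g^-$ is a polynomial in $1/\zeta$ with constant term one, and $y_{jT}=0$ for $j<0$. Writing $g=\sum_j\hat g_j\zeta^j$, we obtain
$$\Big|\sum_j\hat g_jy_{jT}-y_0\Big|\le\tfrac12\sup_{t\ge0}|y_t| .$$
If the spectral radius is at most one, then $g^+=1$ and the left side is zero.

The polynomial $f(\zeta)=\zeta^{n_-sT}g(\zeta^T)$ has degree at most $nsT\le L/2$. It annihilates $A$, by the Cayley–Hamilton theorem for the $T$-th power of $A$. For $k=fh$, (3) and (4) give
$$\Big|\sum_j\hat g_jy_{jT}\Big|\le\|k\|_1,\qquad\|k\|_\infty\le2\Gamma_L .$$

The coefficients of $f$ vanish off the multiples of $T$. Hence $k_t=\varphi_jA^{jT-1-t}B$ for $(j-1)T<t<jT$, with a row vector $\varphi_j$ independent of $t$. Apply Lemma 1 on each of these intervals, and use $|k_{jT}|\le\|k\|_\infty$. This gives
$$\|k\|_1\le(ns+1)(2n+1)\cdot2\Gamma_L\le2nD\,\Gamma_L,$$
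which proves (5).

For (6), choose $w\in\mathcal S$ with $c^\top w=\nu(c)$. By Lemma 2, some trajectory that vanishes for $t\le-T$ and has inputs of norm at most $2n$ satisfies $w_0=w$. Continue it with $u_t=Kx_t$. It then stays in $\mathcal S$, so $|u_t|\le2n$ and $|y_t|\le\nu(c)$ for $t\ge0$. After rescaling, (5) gives $\nu(c)\le4n^2D\,\Gamma_L+\nu(c)/2$. ∎

### B. Resonant probes suffice

A *level* is a number $\ell\in\{D,2D,4D,\dots\}$. For $\mu\in\mathbb G_\ell$, the *probe* $(\mu,\ell)$ consists of the $2m$ input *blocks*
$$(\operatorname{Re}\mu^t\,b_j)_{0\le t<\ell},\qquad(\operatorname{Im}\mu^t\,b_j)_{0\le t<\ell},\qquad j=1,\dots,m .$$
The probe is *resonant* if $\ell=D$ or if $\mu$ is within $D/\ell$ of an eigenvalue of $A$.

Each level has at most $nD$ resonant probes. Indeed, for $\ell>D$, the points associated with one eigenvalue lie on an arc of length at most $\pi D/\ell$.

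**Lemma 5.** For every $c$, some block $u$ of a resonant probe of some level $\ell\le L$ satisfies $\|\mathcal T_\ell u\|\ge2\sqrt\ell\,\Gamma_L/\kappa$.

*Proof.* The inputs $\phi_\mu b_j$, with $\mu\in\mathbb G_\ell$ and $j\le m$, form an orthonormal basis. Restrict $\mathcal T_\ell$ to the span of the resonant ones, and let $H$ be the largest norm of these restrictions over the levels $\ell\le L$.

If $\mu$ is not an eigenvalue, then $\phi_\mu h(\mu)b$ is a possible output for the input $\phi_\mu b$. Therefore
$$\Gamma_L\le H+\max\{|h(\mu)|:(\mu,L)\text{ not resonant}\},\tag{7}$$
where an empty maximum is zero.

Fix such a $\mu$, and let $d_\mu>D/L$ be its distance from the spectrum. Let $\ell$ be the least level with $d_\mu\ge d:=D/(4\ell)$. Then $\ell\le L$.

Apply Lemma 3 with $a_i=\lambda_i$, $\delta=d/(10n)$ and $s=\lceil\ln(10n)/\delta\rceil$. The resulting polynomial $f$ annihilates $A$ and satisfies
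$$\deg f\le80n^2\ln(10n)\,\ell/D\le\ell/2,\qquad\|f\|_\infty\le e^{0.125},\qquad|f(\mu)|\ge0.9e^{-0.3}.$$
By (4), every unit vector $b$ satisfies
$$|h(\mu)b|\le\tfrac52\|\mathcal T_\ell(\phi_\mu b)\| .\tag{8}$$

If $\ell=D$, all probes of level $\ell$ are resonant. Otherwise $d_\mu<D/(2\ell)$, so every nonresonant $\mu'\in\mathbb G_\ell$ has $|\mu-\mu'|>D/(2\ell)$. Since $|\langle\phi_\mu,\phi_{\mu'}\rangle|\le2/(\ell|\mu-\mu'|)$, the nonresonant component of $\phi_\mu$ has squared norm at most
$$2\sum_{i\ge0}\frac{\pi^2}{(D/2+2\pi i)^2}\le\frac7D\le\frac1{25}.$$
In both cases (8) yields $|h(\mu)|\le\frac52(H+\Gamma_L/5)$. Substitution in (7) gives $\Gamma_L\le7H$.

Each resonant span has dimension at most $mnD$. Some resonant basis vector therefore has an image of norm at least $\Gamma_L/(7\sqrt{mnD})$. Passing to its real or imaginary part loses at most a factor $\sqrt2$, because $\mathcal T_\ell$ is a real matrix. The claim follows from $7\sqrt2<10$. ∎

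An *occurrence* of a block is a time interval on which the applied input differs from the block by at most $\epsilon_0$ at each step.

**Theorem 1.** Let $T\ge T_\star$, and let Assumption 1 hold with $\epsilon\le\epsilon_0$. Suppose that every block of every resonant probe of level at most $L$ occurs in a record. Then the $w_t$ span $\mathbb R^p$, and the following hold with design weights.

(a) $\Sigma_\pi$ is informative.

(b) Let $\Psi'$ be the data matrix of any reference record of length $T$. If that record has $x_T=0$, or if $A$ has spectral radius at most one, then $\Psi_\pi\preceq2\epsilon^2\Psi'$. Hence every solution $(\vartheta,\alpha,\rho)$ of (1) for the reference record gives the solution $(\vartheta,\alpha/(2\epsilon^2),\rho)$ for the actual record.

*Proof.* Although the experiment does not use $K$, we use it to decompose the trajectory. Let
$$\tilde x_0=0,\qquad\tilde x_{t+1}=A_K\tilde x_t+e_t,\qquad\tilde w_t=\bar K\tilde x_t .$$
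Then $\tilde w_t\in\epsilon\mathcal S$, and $w-\tilde w$ is a noise-free trajectory of the plant.

Fix $c$ and take the block of Lemma 5. On any occurrence of it, Lemma 2 shows that the input of $w-\tilde w$ differs from the block by at most $(2n+1)\epsilon_0$ per step. By (6), $|c^\top\tilde w_t|\le8n^2D\epsilon_0\Gamma_L$. Summing over the occurrence, we get
$$\Big(\frac1\ell\sum_t|c^\top w_t|^2\Big)^{1/2}\ge\Big(\frac2\kappa-(2n+1+8n^2D)\epsilon_0\Big)\Gamma_L\ge\frac{\Gamma_L}\kappa .\tag{9}$$
Thus the samples span $\mathbb R^p$. The Kiefer–Wolfowitz theorem gives $c^\top Gc\ge\Gamma_L^2/(p\kappa^2)$, that is,
$$25n^2D\epsilon_0\,\Gamma_L(c)\le|G^{1/2}c|\qquad\text{for all }c\in\mathbb R^p.\tag{10}$$
The rest of the proof uses only (10) and $\epsilon\le\epsilon_0$.

(a) Combine (6) and (10), allowing a factor $\sqrt2$ for complex vectors:
$$2\epsilon_0\|G^{-1/2}\bar K\Phi\|_\infty\le16\sqrt2/25<1.\tag{11}$$
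If $\Theta_\star+\Delta\in\Sigma_\pi$, the triangle inequality for the weighted residuals gives $\|\Delta G^{1/2}\|\le2\epsilon$. Hence
$$|\Delta\bar Kx|\le2\epsilon|G^{-1/2}\bar Kx| .\tag{12}$$
By (12), the form $V$ that the bounded real lemma associates with (11) is a common Lyapunov function.

(b) Let $w'_t$ be the reference samples and $M$ their weighted Gram matrix. Extend the reference trajectory by zero to the past and with zero inputs to the future. Apply (5) at a time $t<T$ that maximizes $|c^\top w'_t|$. Under either hypothesis,
$$\max_{t<T}|c^\top w_t'|\le4nD\,\Gamma_L(c).$$
With (10), this gives $4\epsilon^2M\preceq G$.

For $z=(a,a')\in\mathbb R^{n+p}$, put $c=\Theta_\star^\top a-a'$. Then
$$\begin{aligned}z^\top\Psi_\pi z&=\epsilon^2|a|^2-\sum_t\pi_t(a^\top e_t+c^\top w_t)^2\\&\le2\epsilon^2|a|^2-\tfrac12c^\top Gc\\&\le2\epsilon^2(|a|^2-c^\top Mc)=2\epsilon^2z^\top\Psi'z .\qquad∎\end{aligned}$$

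**Remark 1.** In five of the six problems of [1], only the sign of $\alpha$ is constrained. For these, (b) says that the performance index is at least that of the reference record. For the normalized stabilization margin, (b) transfers positivity. The condition $T\ge T_\star$ holds automatically if the reference record certifies quadratic stabilization.

## V. Input-design procedure and applications

### A. Input-design procedure

It remains to find the resonant probes without a model. We look for frequencies at which the matrix $Y-\mu X$ of the data-based Hautus test [2] is small relative to $X$ in some direction. The same kind of residual is used for spectral estimation in [18].

**Input:** the dimensions $n$ and $m$.

**Output:** an admissible input sequence.

- **Step 1.** Set $\ell:=D$ and $S_D:=\mathbb G_D$.
- **Step 2.** Apply, one after another, the blocks of the probes $(\mu,\ell)$ with $\mu\in S_\ell$.
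- **Step 3.** Let $N_\ell$ be the number of samples so far. Set $X=[x_0\cdots x_{N_\ell-1}]$, $Y=[x_1\cdots x_{N_\ell}]$ and $\eta=15\sqrt{DN_\ell/\ell^3}$.
- **Step 4.** Let $S_{2\ell}$ consist of $1$ and all $\mu\in\mathbb G_{2\ell}$ for which some complex row vector $v$ satisfies
$$vX\ne0,\qquad\|v(Y-\mu X)\|\le\eta\|vX\| .\tag{13}$$
- **Step 5.** Set $\ell:=2\ell$ and go to Step 2.

Test (13) needs only the $n\times n$ matrices $XX^\top$, $YX^\top$ and $YY^\top$. The inputs depend on neither the noise bound nor the control objective. The user can stop as soon as the desired LMI is feasible.

We show that the test misses no resonance and accepts few frequencies.

**Lemma 6.** If $\epsilon\le\epsilon_0$, then $\mu\in S_\ell$ for every resonant probe $(\mu,\ell)$.

*Proof.* This is true at level $D$. Assume it at level $\ell$, and let $\mu\in\mathbb G_{2\ell}$ be within $D/(2\ell)$ of an eigenvalue $\lambda$. By Lemma 2, we can choose $v$ with $vA=\lambda v$, $|vB|=1$ and $|v|\le3$.

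At least $D/(2\pi)-2\ge D/8$ points $\mu'\in\mathbb G_\ell$ lie within arc distance $(D/2-\pi)/\ell$ of $\mu$. Each satisfies $|\mu'-\lambda|+\pi/\ell\le D/\ell$, so each was probed at level $\ell$.

Fix such a $\mu'$ and a channel $j$. Add the values of $vx_t$ on the cosine block to $\mathrm i$ times their values on the sine block. The resulting sequence obeys
$$\xi_{t+1}-\lambda\xi_t=(\mu')^t\,vBb_j+d_t,\qquad|d_t|\le3\sqrt2\,\epsilon .$$
Let $a_t=\sin(\pi(t+1)/\ell)$. Then $a_{-1}=a_{\ell-1}=0$ and $\sum_{t=0}^{\ell-1}a_t\ge\ell/2$. Summation by parts gives
$$\sum_{t=0}^{\ell-1}a_t(\mu')^{-t}(\xi_{t+1}-\lambda\xi_t)=\sum_{t=0}^{\ell-1}(\mu')^{-t}(\mu'a_{t-1}-\lambda a_t)\xi_t .$$
Since $|\mu'a_{t-1}-\lambda a_t|\le D/\ell$, it follows that
$$|vBb_j|\le3\sqrt2\,\epsilon+2D\ell^{-3/2}\|(\xi_t)_{0\le t<\ell}\| .$$

Let $\mathcal E$ be the sum of $|vx_t|^2$ over the probe. Taking the Euclidean norm over $j$ gives
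$$1\le3\sqrt{2m}\,\epsilon+2D\ell^{-3/2}\sqrt{2\mathcal E}.$$
As $3\sqrt{2m}\,\epsilon_0\le1-1/\sqrt2$, we obtain $\mathcal E\ge\ell^3/(16D^2)$. Summing over $\mu'$ gives $\|vX\|^2\ge\ell^3/(128D)$.

On the other hand,
$$\|v(Y-\lambda X)\|\le(1+3\epsilon)\sqrt{N_\ell}\le1.2\sqrt{N_\ell}.$$
The probes just counted show that $N_\ell\ge D\ell/4$, so $|\lambda-\mu|\le\sqrt{DN_\ell/\ell^3}$. Therefore
$$\frac{\|v(Y-\mu X)\|}{\|vX\|}\le(1.2\sqrt{128}+1)\sqrt{DN_\ell/\ell^3}\le\eta .\qquad∎$$

**Lemma 7.** For any state sequence, at most $n(1+22\eta\ell)$ points of $\mathbb G_{2\ell}$ pass test (13).

*Proof.* We may assume that $\eta\le1$. Write $N=N_\ell$, and note that $\eta\ge1/N$. For each of the $J$ accepted points $\mu$, choose $v$ as in (13) with $\|vX\|=1$. Put $\xi_t=vx_t$, $\xi=vX$ and $\xi_+=vY$.

Since $\|\xi_+-\mu\xi\|\le\eta$, the total variation of $|\xi_t|^2$ is at most $2\eta+\eta^2\le3\eta$. Its minimum is at most $1/N$. Hence $|\xi_t|^2\le4\eta$ for $0\le t\le N$.

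For two accepted points, $\langle\xi_+,\xi'_+\rangle$ differs from $\langle\xi,\xi'\rangle$ by two boundary terms, of total modulus at most $8\eta$. It differs from $\mu\overline{\mu'}\langle\xi,\xi'\rangle$ by at most $3\eta$. Thus
$$|\mu-\mu'|\,|\langle\xi,\xi'\rangle|\le11\eta .$$

Grid points that are $i\le\ell$ steps apart are at distance at least $2i/\ell$. Each row of the Gram matrix of the $J$ vectors therefore has squared norm at most
$$1+2\sum_{i\ge1}\min\{1,(11\eta\ell/(2i))^2\}\le1+22\eta\ell .$$
This matrix has trace $J$ and rank at most $n$, so $J^2\le nJ(1+22\eta\ell)$. ∎

We can now solve Problem 1.

**Theorem 2.** Let $(A,B)$ be any plant with $T_\star<\infty$, let $T\ge T_\star$, and let Assumption 1 hold with $\epsilon\le\epsilon_0$. For every initial state, every disturbance sequence and every $N\ge C_{\rm on}T$, the first $N$ samples of the procedure, with design weights, satisfy (a) and (b) of Theorem 1.

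*Proof.* By Lemma 6 and Theorem 1, it suffices to show that $N_L\le C_{\rm on}T$. Put $\theta_\ell=N_\ell/\ell$. Lemma 7 gives $\#S_{2\ell}\le332n\sqrt{D\theta_\ell}$. Hence
$$\theta_{2\ell}=\tfrac12\theta_\ell+2m\,\#S_{2\ell}\le\tfrac12\theta_\ell+664mn\sqrt{D\theta_\ell}.$$
Since $\theta_D=2mD$, induction gives $\theta_\ell\le(1328mn)^2D$ at every level. Finally, $L<2DT$. ∎

### B. Uniform weights

To use the certificate of [1] without weights, add $S_\ell$ to $S_{2\ell}$ in Step 4. We call this the *cumulative procedure*. Put $\epsilon_1=\epsilon_0\sqrt p/(664mn\sqrt D)$.

**Corollary 1.** Let $T\ge T_\star$ and $\epsilon\le\epsilon_1/\log_2(4T)$. The cumulative procedure completes level $L$ within $C_{\rm on}T\log_2^2(4T)$ samples. At that time, (a) and (b) hold with uniform weights.

*Proof.* Lemmas 6 and 7 are unchanged. The numbers $J_\ell=\#S_\ell$ are now nondecreasing, so $\theta_\ell\le4mJ_\ell$. Lemma 7 gives $\sqrt{J_{2\ell}}\le\sqrt{J_\ell}+332n\sqrt{mD}$. There are at most $\log_2(4T)$ levels up to $L$, so
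$$\theta_L\le p':=(664mn)^2D\log_2^2(4T).$$
This proves the bound on the length.

Each resonant block of level $\ell\le L$ occurs $L/\ell$ times in succession within a block of level $L$. By (9), uniform weights give $c^\top Gc\ge\Gamma_L^2/(p'\kappa^2)$. This is (10) with $\epsilon_1/\log_2(4T)$ in place of $\epsilon_0$, and the rest of the proof of Theorem 1 applies. ∎

### C. $\mathcal H_\infty$ control of unstable plants

Fix a disturbance matrix $E$ and a performance output $z=C_z\bar Kx$. A set of systems *certifies the level* $\gamma>0$ if some gain $K$ and some positive definite quadratic form $V$ satisfy
$$V(\Theta\bar Kx+Ed)-V(x)+|z|^2<\gamma^2|d|^2$$
for all its members $\Theta$ and all $(x,d)\ne0$.

**Corollary 2.** Let $A$ be arbitrary. Suppose that a reference record of length $T$, with weighted Gram matrix $M\succ0$, has a weighted consistent set that certifies the level $\gamma$. If $\epsilon<\epsilon_0$ and $N\ge C_{\rm on}T$, the set $\Sigma_\pi$ of Theorem 2 certifies the level $\gamma/\sqrt{1-\epsilon^2/\epsilon_0^2}$.

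*Proof.* The reference set is $\{\Theta_\star+\Delta:\|\Delta M^{1/2}\|\le1\}$. Let $K,V$ be its certificate, and write $x^+=A_Kx+e+Ed$. The S-lemma gives $\alpha\ge0$ such that
$$V(x^+)-V(x)+|z|^2+\alpha|M^{-1/2}\bar Kx|^2<\alpha|e|^2+\gamma^2|d|^2\tag{14}$$
for $(x,e,d)\ne0$. Taking $x=0$ and $d=0$ shows that $\alpha>0$.

Put $\tilde\Omega=I+\alpha\gamma^{-2}EE^\top$. For a given value of $e+Ed$, the minimum of the right side of (14) is $\alpha|\tilde\Omega^{-1/2}(e+Ed)|^2$. Hence $K$ quadratically stabilizes all $\Theta_\star+\Delta$ with $\Delta M\Delta^\top\preceq\tilde\Omega$. This set contains $\Sigma^\circ_T$ formed with $\tilde\Omega$.

Since $\tilde\Omega\succeq I$ and the procedure does not use $\Omega$, the preceding analysis applies with $\tilde\Omega$. Then (11) reads $2\epsilon_0\|G^{-1/2}\bar K\Phi\tilde\Omega^{1/2}\|_\infty<1$. The bounded real lemma gives a positive definite $V'$ with
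$$V'(x^+)-V'(x)+4\alpha\epsilon_0^2|G^{-1/2}\bar Kx|^2\le\alpha|e|^2+\gamma^2|d|^2 .$$

Multiply this by $\beta=\epsilon^2/(\epsilon_0^2-\epsilon^2)$ and add (14). Set $e=\Delta\bar Kx$ with $\Theta_\star+\Delta\in\Sigma_\pi$. By (12) and the identity $\beta\epsilon_0^2=(1+\beta)\epsilon^2$, the form $V+\beta V'$ certifies the level $\gamma\sqrt{1+\beta}$. ∎

## VI. Online versus offline and random inputs

An *offline input* is a possibly random sequence chosen independently of the plant and of the measurements.

### A. Upper bounds

**Theorem 3.** Let $T\ge T_\star$, and let Assumption 1 hold with $\epsilon\le\epsilon_0$. With design weights, (a) and (b) of Theorem 1 hold in the following cases.

1. For all $N\ge11mD^2T^2$, under the offline input that applies all probes, level by level.
2. With probability at least $1/2$ for $N\ge e^{C_1T}$, under inputs that are i.i.d. uniform on the unit ball. Here $C_1$ depends only on $n$ and $m$.

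*Proof.* The levels up to $L$ take $2m\sum_\ell\ell^2\le\frac83mL^2$ samples. Statement 1 then follows from Theorem 1.

These levels contain at most $4mL$ blocks. Under uniform inputs, each of $\lfloor N/L\rfloor$ disjoint windows begins with an occurrence of a given block with probability at least $(\epsilon_0/2)^{mL}$. The probability that some block is missing is thus at most
$$4mL\exp\big(-\lfloor N/L\rfloor(\epsilon_0/2)^{mL}\big).$$
Statement 2 follows from Theorem 1 and $L<2DT$. ∎

### B. Matching lower bounds for a four-state system

Let $\omega\in[\pi/3,2\pi/3]$, $\lambda=(1-1/T)e^{\mathrm i\omega}$ and $\Omega=I$. Consider the plant with state $(\xi,\psi)\in\mathbb C^2\cong\mathbb R^4$ and one real input:
$$\xi_{t+1}=\lambda\xi_t+bu_t,\qquad\psi_{t+1}=\lambda\Big(\psi_t+\frac{\xi_t}{2T}\Big).\tag{15}$$
We run it from rest with zero disturbance. A record *succeeds* if every member of $\Sigma^{\rm ex}$ is stabilizable. This is necessary for any method to certify a stabilizing controller.

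**Theorem 4.** There are absolute constants $b,T_0,C$ such that, for $T\ge T_0$, every plant (15) has $T_\star\le T$, and the following hold for all $\epsilon\in(0,1]$ and $N\ge1$.

1. Under any policy, success requires $N\ge\epsilon T/C$.
2. For every offline input, there is an $\omega$ for which the probability of success is at most $CN/(\epsilon^3T^2)$.
3. For every $\omega$ and every i.i.d. input in $[-1,1]$, the probability of success is at most $4Ne^{-\epsilon^2T/C}$.
4. For every offline input, there is an $\omega$ for which $\Sigma_\pi$ with uniform weights is informative with probability at most $C/(\epsilon^2T)$.

*Proof.* We first bound the oracle length. A real unit functional of the state has the form $\operatorname{Re}(c_1\xi+c_2\psi)$ with $|c_1|^2+|c_2|^2=1$. Its impulse response is
$$h_{t+1}=b\operatorname{Re}(e^{\mathrm i\omega t}f_t),\qquad f_t=(1-1/T)^t\big(c_1+c_2t/(2T)\big).$$
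For $t\le T$ we have $|f_{t+1}-f_t|\le2/T$. Every complex $z$ satisfies $|\operatorname{Re}z|+|\operatorname{Re}(e^{\mathrm i\omega}z)|\ge|z|\sin\omega$. Therefore
$$2r_T(c)\ge b\sum_{t=0}^{T-3}\big(|f_t|\sin\omega-2/T\big).$$

As $T\to\infty$, the quantity $T^{-1}\sum_{t\le T-3}|f_t|$ converges to $\int_0^1e^{-s}|c_1+c_2s/2|\,ds$, uniformly on the unit sphere. This limit has a positive minimum. For suitable absolute $b$ and $T_0$, we thus have $r_T(c)\ge4T$.

The last input of a trajectory can be set to zero, so $\mathcal R_T$ contains every $(x,0)$ with $|x|\le4T$. The state matrix of each member of $\Sigma_T^\circ$ is then within $1/(4T)$ of $A$. Since $\|A\|\le1-1/(2T)$, the choice $K=0$, $P=I$ shows that $T_\star\le T$.

Next we give a necessary condition for success. Let $\Theta'$ be obtained by replacing the second equation of (15) with $\psi_{t+1}=e^{\mathrm i\omega}\psi_t$. This system is not stabilizable, and its residual on the record has norm at most
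$$|\psi_t|/T+|\xi_t|/(2T).\tag{16}$$
If $|\xi_t|\le\epsilon T$ for all $t<N$, induction gives $|\psi_t|\le\epsilon T/2$, and so $\Theta'\in\Sigma^{\rm ex}$. Success therefore requires
$$\max_{t<N}|\xi_t|>\epsilon T .\tag{17}$$

*Statement 1* follows from (17) and $|\xi_{t+1}|\le|\xi_t|+b$.

*Statement 2.* By the same inequality, (17) implies that $|\xi_t|\ge\epsilon T/2$ at no fewer than $\epsilon T/(2b)$ times. Hence
$$\sum_{t<N}|\xi_t|^2\ge(\epsilon T)^3/(8b).$$
Draw $\omega$ uniformly from $[\pi/3,2\pi/3]$, independently of the input. Parseval's identity gives
$$\mathbb E|\xi_t|^2\le6b^2\sum_{j\ge0}(1-1/T)^{2j}\le6b^2T .$$
By Markov's inequality, the probability of success, averaged over $\omega$, is at most $48b^3N/(\epsilon^3T^2)$.

*Statement 3.* For fixed $\omega$ and an i.i.d. input, $|\mathbb E\xi_t|\le2b/|1-\lambda|\le3b$. If $\epsilon T\ge6b$, Hoeffding's inequality for the real and imaginary parts gives
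$$\mathbb P(|\xi_t|>\epsilon T)\le4e^{-\epsilon^2T/(16b^2)}.$$
Sum this over $t<N$. If $\epsilon T<6b$, the claimed bound exceeds one when $C\ge6b$.

*Statement 4.* With $\omega$ random as above, Parseval's identity also gives
$$\mathbb E|\psi_t|^2\le6b^2\sum_{j\ge0}\Big(\frac j{2T}\Big)^2(1-1/T)^{2j}=O(T).$$
By (16), the expected mean square residual of $\Theta'$ is $O(1/T)$. If this mean square is at most $\epsilon^2$, then $\Theta'\in\Sigma_\pi$. Markov's inequality completes the proof. ∎

Fix $\epsilon\le\epsilon_0$, $n=4$ and $m=1$. Theorems 2–4 determine the worst-case number of samples needed, over plants with $T_\star\le T$, for informativity with probability at least $1/2$:

| Input | Number of samples |
|---|---|
| Online | $\Theta(T)$ |
| Offline | $\Theta(T^2)$ |
| I.i.d. | $e^{\Theta(T)}$ |

With uniform weights the separation is stronger. At the noise level of Corollary 1, the bound in statement 4 tends to zero as $T\to\infty$, whatever the length $N$.

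**Remark 2.** A dimension-dependent reduction of the noise is unavoidable in Theorem 2. Take $n=1$, $A=0$, $|B|=2$ and $\Omega=1$, so that $T_\star\le2$. Let $u_0,\dots,u_{N-1}$ be the inputs of a deterministic policy that observes only zero states.

If $2Ne^{-m\epsilon^2/8}<1$, the spherical-cap bound [19, Lemma 2.2] gives a $B$ with $|Bu_t|\le\epsilon$ for all $t<N$. The disturbance $e_t=-Bu_t$ then keeps the state at zero, and the unstabilizable system $x_{t+1}=x_t$ is consistent with the data. A length polynomial in $m$ therefore forces $\epsilon=O(\sqrt{\ln m/m})$.

## VII. Conclusions

With exact states, samplewise noise bounds and weighted certificates, not knowing the plant costs an online design only polynomial factors in the dimensions, both in noise tolerance and in experiment length. In the worst case, offline designs square the length and i.i.d. inputs make it exponential. The best exponents of the dimension factors remain open, as does the question of whether the logarithms in Corollary 1 can be removed.
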